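\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\p}{\mathsf{P}}
\newcommand{\e}{\mathsf{E}}
\newcommand{\var}{\mathsf{var}\,}
\newcommand{\ent}{\widehat{H}_{n,k}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Nearest Neighbor Estimation of Conditional Shannon Entropy:
Universal Consistency and Sharp Conditions for Asymptotic Normality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.6cm

{\small
\noindent{\bf Abstract}
Bulinski and Kozhevin introduced a $k$-nearest neighbor estimate of the conditional entropy $H(Y|X)$ of a finite-valued response $Y$ given a random vector $X$. They proved its $L^2$-consistency for $k\propto n^\alpha$, assuming positive regular densities and a logarithmic moment of order $2+\varepsilon$. We show that the estimate converges almost surely and in all $L^q$, $q<\infty$, for every law of $(X,Y)$ if and only if $k\to\infty$ and $k/n\to0$. Its worst-case variance has the exact order $n^{-1}\log^2k$. Under either of two conditions involving a second logarithmic moment, the variance is $n^{-1}(\var\log f(Y|X)+o(1))$ and the estimate is asymptotically normal about its mean. One condition requires neither smoothness nor a density, and the other is weaker than the original hypotheses for consistency. In neither can the square of the logarithm be replaced by a function of slower growth. After averaging over $k$, asymptotic normality holds for every law.
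}

\section{Introduction}

Entropies and mutual information are widely used to decide which factors influence a random response, and in practice they have to be estimated from data. Nearest neighbor methods have served this purpose since the work of Kozachenko and Leonenko \cite{KL}. For the differential entropy much is known about them, see \cite{DG} on consistency and \cite{BSY} on efficiency. The aim of this paper is to find out what is really needed for consistency of the conditional entropy estimate of Bulinski and Kozhevin \cite{BK}, and to determine the size and the limit law of its fluctuations.

Let $X$ take values in $\R^d$ and $Y$ in $M=\{1,\ldots,m\}$, $m\geq2$. Fix a Borel version of $f(y|x):=\p(Y=y|X=x)$ and put
$$
H(Y|X):=-\e\log f(Y|X),\qquad \sigma^2:=\var\log f(Y|X).
$$
Both are finite, since $\p(f(Y|X)\leq\lambda)\leq m\lambda$. If $X$ has a Lebesgue density $f_X$, we write $f(x,y):=f(y|x)f_X(x)$. A basic example is the logistic regression, where $m=2$ and
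\begin{equation}\label{logit}
f(1|x)=(1+\exp\{-(w,x)-w_0\})^{-1},\qquad w\in\R^d,\ w_0\in\R.
\end{equation}

Let $B(x,r)$ denote a closed Euclidean ball. In \cite{BK} a function is called $C_0$-constricted if, for almost all $x$ and all $r\in(0,R_0)$, its value at $x$ differs from its average over $B(x,r)$ by at most $C_0r$. Suppose that all $f(\cdot,y)$ are $C_0$-constricted and a.e.\ positive, and that $k\propto n^\alpha$ with $\alpha\in(0,1)$. Theorem 1 of \cite{BK} states that the estimate is asymptotically unbiased if $\e|\log f_X(X)|^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. Theorem 2 there gives $L^2$-consistency if $\e|\log f_X(X)|^{2+\varepsilon}<\infty$. (We follow the arXiv version.) These theorems provide no variance rate or limit law. Applications to mutual information and feature selection were developed in \cite{BK2}, \cite{Kozh}.

Other nearest neighbor estimates for mixed data were studied under regularity assumptions in \cite{Gao}, \cite{MS}. The closest variance bound known to us is that of Noshad et al.\ \cite{NNR}. They also count labels among neighbors, and obtain the order $1/n$ for divergence estimates when the densities are H\"older and bounded away from zero and infinity. Central limit theorems were proved by Beknazaryan, Dang and Sang \cite{BDS} for a kernel estimate of mixed-pair mutual information, and by Berrett and Samworth \cite{BS} for two-sample functionals estimated through neighbor distances. Those results impose smoothness and tail conditions, which also make the bias negligible. Our limit theorems are centered at the expectation, as are those of \cite{BB}, \cite{DGLW} for statistics using a single neighbor. Here $k$ may grow at any rate $o(n)$ and $f(y|x)$ may approach zero. This combination produces an effect absent from the papers cited: the variance can exceed the order $1/n$, even for a fixed positive Lipschitz density.

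Section 2 contains the results and Section 3 the lemmas. The theorems are proved in Sections 4--7, and the lemmas and the Corollary in the Appendix. We use Stone's cone argument and approximation lemma \cite{Stone}, and follow \cite{DGKL} in breaking ties at random and in deriving strong consistency from a martingale inequality. Deducing a linear approximation from the effect of one observation by an Efron--Stein bound \cite{ES} is also a known method, see, e.g., \cite{Bayle}. The main new steps are the bounds for this effect in Lemma \ref{tails}, the cancellation in Lemma \ref{local}, and the construction in Lemma \ref{block}.

\section{Main results}

Let $(X_i,Y_i)$, $i\in\mathbb N$, be independent copies of $(X,Y)$. To break ties, take independent variables $U_i$, uniform on $[0,1]$ and independent of the data, and set $Z_i:=(X_i,Y_i,U_i)$. The pairs
$\varrho(i,j):=(\|X_i-X_j\|,|U_i-U_j|)$
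are compared lexicographically. For $i\leq n$, list the elements of $\{1,\ldots,n\}\setminus\{i\}$ as $i(1),\ldots,i(n-1)$ in increasing order of $\varrho(i,\cdot)$. For $1\leq k\leq n-1$, put $N_k(i):=\{i(1),\ldots,i(k)\}$ and
$$
\xi_{n,k,i}:=\sharp\{j\in N_k(i):Y_j=Y_i\},\qquad
\ent:=\frac1n\sum_{i=1}^n\log\frac{k}{\xi_{n,k,i}+1}.
$$
If $X$ has a density, ties have probability zero and $\ent$ is exactly the estimate of \cite{BK}. Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $d$ and $m$ and may change from line to line.

\vskip0.2cm\noindent
{\bf Definition}. A sequence $k=k_n$ is {\it admissible} if $k_n\to\infty$ and $k_n/n\to0$.

\begin{thm}\label{th1}
For any law of $(X,Y)$, $1\leq k\leq n-2$ and $t>0$,
\begin{equation}\label{conc}
\p(|\ent-\e\ent|\geq t)\leq2\exp\{-cnt^2/\log^2(k+1)\}.
\end{equation}
For any law and any admissible sequences $k_n\leq k_n'$,
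\begin{equation}\label{cons}
\max_{k_n\leq k\leq k_n'}|\ent-H(Y|X)|\to0\quad\mbox{a.s. and in }L^q,\ 1\leq q<\infty.
\end{equation}
If $k_n$ is not admissible, then for some law with a density $\widehat H_{n,k_n}$ is neither asymptotically unbiased nor consistent in probability.
\end{thm}

\begin{thm}\label{th2}
Let $k=k_n$ be admissible and let one of the following conditions hold.

\noindent{\rm(I)} $\e\log^2f(y|X)<\infty$ for each $y\in M$.

\noindent{\rm(II)} $X$ has a density, each $f(\cdot,y)$ has a version satisfying a H\"older condition on $\R^d$ with some exponent $\beta\in(0,1]$, $\e\log^2f_X(X)<\infty$, and $k_n=O(n^\alpha)$ for some $\alpha\in(0,1)$.

\noindent Then
\begin{equation}\label{lin}
\sqrt n\,(\ent-\e\ent)-\frac1{\sqrt n}\sum_{i=1}^n\big(-\log f(Y_i|X_i)-H(Y|X)\big)\to0\quad\mbox{in }L^2.
\end{equation}
In particular, $\sqrt n(\ent-\e\ent)$ converges in law to $N(0,\sigma^2)$, and
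$$
\e(\ent-H(Y|X))^2=(\e\ent-H(Y|X))^2+\frac{\sigma^2+o(1)}n .
$$
\end{thm}

The next theorem shows that the logarithm in \eqref{conc} cannot be removed and that the order of the moments in (I) and (II) cannot be lowered.

\begin{thm}\label{th3}
{\rm(a)} There is $k_*=k_*(d,m)$ such that, for $k_*\leq k\leq n/8$,
$$
c\,\frac{\log^2k}n\leq\sup\var\ent\leq C\,\frac{\log^2k}n .
$$
The supremum may be taken over all laws, or over those with strictly positive Lipschitz functions $f(\cdot,y)$.

{\rm(b)} Let $n^{\alpha_1}\leq k_n\leq n^{\alpha_2}$ for large $n$, where $0<\alpha_1<\alpha_2<1$. Let $\varphi:\R_+\to\R_+$ be nondecreasing with $\varphi(t)=o(t^2)$, $t\to\infty$. There is a law with strictly positive Lipschitz functions $f(\cdot,y)$ such that
\begin{equation}\label{phi}
\e\varphi(|\log f_X(X)|)<\infty,\qquad\e\varphi(|\log f(y|X)|)<\infty,\quad y\in M,
\end{equation}
while $\limsup_n n\,\var\widehat H_{n,k_n}=\infty$ and no constants $a_n$ make the sequence $\sqrt n(\widehat H_{n,k_n}-a_n)$ tight.
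\end{thm}

For $\varphi(t)=t^{3/2}$ this law satisfies the distributional hypotheses of Theorem 1 in \cite{BK}. The large fluctuations come from the labels at the boundaries of the neighborhoods, and they disappear when the position of the boundary is varied. Define
$$
\overline H_{n,k}:=\frac1k\sum_{l=k}^{2k-1}\widehat H_{n,l},\qquad 2k\leq n-2 .
$$

\begin{thm}\label{th4}
For every law of $(X,Y)$ one has $\var\overline H_{n,k}\leq C/n$. For every law and every admissible $k=k_n$, the estimate $\overline H_{n,k}$ tends to $H(Y|X)$ a.s.\ and in $L^q$, $1\leq q<\infty$, and satisfies all the conclusions of Theorem \ref{th2}.
\end{thm}

\begin{cor}\label{cor1}
The conclusions of Theorem \ref{th2} hold for $\ent$ in each of the following cases.

\noindent{\rm(a)} The hypotheses of Theorem 2 in \cite{BK} hold. One may take $\varepsilon=0$ in them and omit positivity.

\noindent{\rm(b)} For each $y$, $\p(Y=y)>0$ and the law of $X$ given $Y=y$ is nondegenerate Gaussian; $k_n$ is admissible.

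\noindent{\rm(c)} The model \eqref{logit} holds, $X$ has any law with $\e(w,X)^2<\infty$, and $k_n$ is admissible.
\end{cor}

\noindent{\bf Remark 1}. In general the centering $\e\ent$ cannot be replaced by $H(Y|X)$. If $X$ and $Y$ are independent, then given $Y_1=y$ the variable $\xi_{n,k,1}$ is binomial with parameters $k$ and $p=\p(Y=y)$, so the conditional mean of $(\xi_{n,k,1}+1)^{-1}$ is at most $((k+1)p)^{-1}$. Jensen's inequality gives $\e\ent\leq H(Y|X)-\log(1+1/k)$, and the bias dominates when $k=o(\sqrt n)$.

\section{Auxiliary results}

Here the law of $(X,Y)$ is arbitrary and $1\leq k\leq n-2$. We write $\|\cdot\|_q$ for the $L^q$-norm and use the abbreviations
$$
\xi_i:=\xi_{n,k,i},\quad h_i:=\log\frac k{\xi_i+1},\quad\ell_i:=-\log f(Y_i|X_i),\quad p_y:=f(y|X_1),
$$
$$
F_{i,y}:=\frac1k\,\sharp\{j\in N_k(i):Y_j=y\},\qquad R:=\{i:1\in N_k(i)\}.
$$
Let $\mathcal X$ be the $\sigma$-algebra generated by $(X_i,U_i)$, $i\leq n$. Given $\mathcal X$, all neighbors are determined and the labels $Y_i$ are independent with laws $f(\cdot|X_i)$. If $\psi(i,j)\geq0$ is a function of $Z_i$, $Z_j$ and the unordered sample, then
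\begin{equation}\label{exch}
\e\sum_{i\in R}\psi(i,1)=\e\sum_{j\in N_k(1)}\psi(1,j),
\end{equation}
because by exchangeability both sides equal $n^{-1}\e\sum_i\sum_{j\in N_k(i)}\psi(i,j)$.

Put $g(r):=\log\frac{r+2}{r+1}$, so that $\frac1{r+2}\leq g(r)\leq\frac1{r+1}$. For $i\in R$ let $\eta_i:=\xi_i-\ind\{Y_i=Y_1\}$, and define
$$
G_y:=\sum_{i\in R}g(\eta_i)\ind\{Y_i=y\},\qquad
Q_y:=\sum_{i\in R}g(\eta_i)\ind\{Y_i=Y_{i(k+1)}=y\},
$$
$$
K_y:=\frac1k\sum_{i\in R}\ind\{Y_{i(k+1)}=y\},\quad
A:=G_{Y_1},\quad Q:=\sum_yQ_y,\quad K:=\sum_yK_y=\frac{\sharp R}k .
$$
The variables $\eta_i,G_y,Q_y,K_y$ do not involve $Y_1$. Let $T:=n\ent$, let $T^{(i)}$ be the same sum computed, with the same $k$, from the sample without $Z_i$, and set $D_i:=T-T^{(i)}$. Deleting $Z_1$ changes $N_k(i)$, $i\neq1$, only for $i\in R$, and then $i(k+1)$ takes the place of $1$. Hence
\begin{equation}\label{D}
D_1=h_1-A+Q .
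\end{equation}

\begin{Lem}\label{geom}
There is $\gamma=\gamma(d)\geq1$ such that the following holds a.s.

\noindent{\rm(a)} $K\leq\gamma$ and $Q_y\leq G_y\leq\gamma\log(k+1)$ for each $y$.

\noindent{\rm(b)} Every $I\subset\{1,\ldots,n\}$ has a subset $I'$ such that the sets $\{i\}\cup N_k(i)$, $i\in I'$, cover $I$, and no index belongs to more than $\gamma$ of the sets $N_k(i)$, $i\in I'$.
\end{Lem}

\begin{Lem}\label{tails}
For $\lambda>0$ and $t\geq1$,
\begin{equation}\label{tail}
\p(\xi_1+1\leq\lambda k)\leq m\gamma\lambda,\qquad\p(A>t)\leq e^{-(t-1)/(2\gamma)}.
\end{equation}
Moreover, for each $y$ there is a random variable $V_y\geq0$ with $\e e^{V_y}\leq4$ such that
\begin{equation}\label{GLV}
G_y\leq4\gamma(L_y+V_y),\qquad L_y:=\min\{|\log p_y|,\log(k+1)\}.
\end{equation}
\end{Lem}
Since $h_1\geq-\log2$, each moment of $h_1$, $A$ and $V_y$ is therefore bounded uniformly in $n$, $k$ and the law.

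\begin{Lem}\label{local}
Let $k=k_n$ be admissible. Then $h_1\to\ell_1$ in $L^q$, $1\leq q<\infty$, and for each $y$
\begin{equation}\label{stone}
\frac1k\,\e\sum_{i\in R}\big(|f(y|X_i)-p_y|+|F_{i,y}-p_y|\big)\to0,
\end{equation}
\begin{equation}\label{cancel}
\e\,p_y\big(|G_y-K|+|Q_y-K_y|\big)\to0 .
\end{equation}
\end{Lem}

\begin{Lem}\label{mart}
Let $\mathcal F_i$ be generated by $Z_1,\ldots,Z_i$. Then $T-\e T$ is the sum of the martingale differences $\zeta_i:=\e(D_i|\mathcal F_i)-\e(D_i|\mathcal F_{i-1})$, and
$$
n\,\var\e(D_1|X_1)\leq\var T\leq n\,\e D_1^2,\qquad
\var\Big(T-\sum_{i=1}^n\ell_i\Big)\leq n\,\e(D_1-\ell_1)^2 .
$$
\end{Lem}

Let $b$ be the probability density on $\R^d$ proportional to $(1-\|x\|)_+$. By a {\it block} we mean a finite family of disjoint unit balls $E=B(x_E,1)$ with weights $\pi(E)>0$ and labels $y_E\in M$. One of these balls is called the {\it core}, and a ball $W$ containing all of them is called the {\it window}. The measure of the block is $\Lambda:=\sum_E\pi(E)\,b(x-x_E)\,dx\otimes\delta_{y_E}$.

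\begin{Lem}\label{block}
There is an absolute constant $k_0$ such that for each $k\geq k_0$ one can find a block with all weights at least $1$, total weight at most $2k$, core weight at least $k/2$, and the following property. Let $n\geq2k$ and let the law of $(X,Y)$ be $n^{-1}\Lambda+P'$, where $P'$ is a nonnegative measure with $nP'(W\times M)\leq1/4$. Then $\e(Q|X_1=x)\geq(\log k)/100$ for $\p_X$-almost all $x$ in the core.
\end{Lem}

\section{Proof of Theorem \ref{th1}}

Step 1. By \eqref{D} and Lemma \ref{geom}(a),
\begin{equation}\label{Dbound}
|D_i|\leq2m\gamma\log(k+1)\quad\mbox{a.s.}
\end{equation}
Thus $|\zeta_i|\leq a:=4m\gamma\log(k+1)$. Azuma's inequality \cite{Azuma}, $\p(|\sum_i\zeta_i|\geq u)\leq2e^{-u^2/(2na^2)}$, gives \eqref{conc}.

By Lemma \ref{local}, $\e\ent=\e h_1\to H(Y|X)$ along each admissible sequence. The convergence is uniform in $k\in[k_n,k_n']$, since the values of $k$ maximizing the error form an admissible sequence. The variable $\max_{k_n\leq k\leq k_n'}|\ent-\e\ent|$ is at most $2\log n$. By \eqref{conc} it exceeds $t$ with probability at most $2n\exp\{-cnt^2/\log^2n\}$. So it tends to zero in each $L^q$ and, by the Borel--Cantelli lemma, a.s. This proves \eqref{cons}.

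Step 2. Let all labels have positive probability. Given $Y=y$, let $X$ be uniform on a unit ball, the $m$ centers being at least $10$ apart. Then $H(Y|X)=0$. If $k_n$ is not admissible, then along a subsequence either $k_n=k$ is constant or $k_n/n\to t>0$.

In the first case, a.s.\ for large $n$ every label occurs more than $k$ times, so that $\ent=-\log(1+1/k)$. The expectations have the same limit by bounded convergence. In the second case choose $\p(Y=1)=t/2$ and let $\nu_n:=\sharp\{i\leq n:Y_i=1\}$. As $\xi_i+1\leq\nu_n$ when $Y_i=1$,
$$
\ent\geq\frac{\nu_n}n\log\frac k{\nu_n}-\log\Big(1+\frac1k\Big)\to\frac t2\log2>0\quad\mbox{a.s.}
$$
along the subsequence. Since $\ent\geq-\log2$, Fatou's lemma gives the same lower bound for the expectations. $\square$

\section{Proof of Theorem \ref{th2}}

By Lemma \ref{mart}, relation \eqref{lin} follows from $\|D_1-\ell_1\|_2\to0$. The other assertions follow from \eqref{lin} and the classical central limit theorem.

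Step 1. This step is valid for every law and every admissible sequence. By \eqref{D},
$$
D_1-\ell_1=(h_1-\ell_1)-(A-K)+\sum_y(Q_y-K_y).
$$
The first term tends to zero in $L^2$. Since $G_y$ and $K$ do not involve $Y_1$, \eqref{cancel} gives $\e|A-K|=\sum_y\e\,p_y|G_y-K|\to0$. For fixed $\varepsilon\in(0,1)$ it also gives $\e|Q_y-K_y|\ind\{p_y>\varepsilon\}\to0$. By Lemmas \ref{geom} and \ref{tails}, $A-K$ and $(Q_y-K_y)\ind\{p_y>\varepsilon\}$ are bounded in $L^4$, so they tend to zero in $L^2$ as well. Therefore
\begin{equation}\label{red}
\Big\|D_1-\ell_1-\sum_y(Q_y-K_y)\ind\{p_y\leq\varepsilon\}\Big\|_2\to0,\qquad\varepsilon\in(0,1).
\end{equation}
It remains to prove that, for each $y$,
\begin{equation}\label{rare}
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\e(Q_y^2+K_y^2)\ind\{p_y\leq\varepsilon\}=0 .
\end{equation}

Step 2. Assume (I). By \eqref{GLV} and the Cauchy--Schwarz inequality, the expectation in \eqref{rare} is at most
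$$
C\,\e(1+\log^2p_y)\ind\{p_y\leq\varepsilon\}+C\,\p(p_y\leq\varepsilon)^{1/2}.
$$
This bound does not depend on $n$. It tends to zero as $\varepsilon\to0$, because $\log^2p_y$ is integrable and, in particular, $p_y>0$ a.s.

Step 3. Assume (II), and take the H\"older versions of $f(\cdot,y)$ together with the corresponding versions of $f_X$ and $f(y|\cdot)$. Put $\tau:=n^{-\theta}$ and $r:=\tau^{3/\beta}$, with $\theta>0$ determined by $\tau r^d=n^{-(1-\alpha)/2}$. If $\|v-x\|\leq2r$, then $|f(v,y)-f(x,y)|=O(\tau^3)$ uniformly. Hence, for all large $n$,
\begin{equation}\label{hold}
f_X(x)\geq\tau,\ \|v-x\|\leq2r\quad\Longrightarrow\quad f_X(v)\geq\tau/2,\ \ f(y|v)\leq f(y|x)+\tau .
\end{equation}

Partition $\R^d$ into congruent cubes of diameter $r/2$. Let $\Omega_n\in\mathcal X$ be the event that $f_X(X_1)\geq\tau$ and each cube contained in $B(X_1,2r)$ holds at least $k+2$ of the points $X_2,\ldots,X_n$. There are at most $C$ such cubes. Given $X_1$ with $f_X(X_1)\geq\tau$, the count in each of them is binomial with mean at least $cn^{(1+\alpha)/2}$, and $k=o(n^{(1+\alpha)/2})$. Chebyshev's inequality and $\e\log^2f_X(X)<\infty$ yield
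$$
\p(\Omega_n^c)\leq\p(|\log f_X(X)|>\theta\log n)+O(n^{-1/2})=o(\log^{-2}n).
$$
By Lemma \ref{geom}(a), the event $\Omega_n^c$ thus contributes $o(1)$ to the expectation in \eqref{rare}.

We claim that on $\Omega_n$ one has $s:=\|X_i-X_{i(k+1)}\|\leq r$ for all $i\in R$. The ball $B(X_i,s)$ contains $X_1$ and has at most $k+1$ sample points in its interior. If $s>r$, the homothety with center $X_1$ and ratio $r/s$ maps it onto a ball $B(z,r)\subset B(X_i,s)\cap B(X_1,2r)$. The cube containing $z$ lies in the interior of $B(z,r)$ and holds at least $k+2$ points, a contradiction.

So on $\Omega_n$ we have $\|X_{i(k+1)}-X_1\|\leq2r$ for $i\in R$. Given $\mathcal X$, the label $Y_{i(k+1)}$ is independent of $(Y_i,\eta_i)$. By \eqref{hold}, on $\Omega_n$,
$$
\e(Q_y|\mathcal X)\leq(p_y+\tau)\e(G_y|\mathcal X),\qquad\e(K_y|\mathcal X)\leq\gamma(p_y+\tau).
$$
Let $\chi$ be the indicator of $\Omega_n\cap\{p_y\leq\varepsilon\}$. Then $\e K_y^2\chi\leq\gamma^2(\varepsilon+\tau)$. As $L_y$ is $\mathcal X$-measurable, \eqref{GLV} gives
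\begin{align*}
\omega_n(\varepsilon):=\e(1+L_y)Q_y\chi&\leq4\gamma\,\e(p_y+\tau)(1+L_y)^2(1+V_y)\chi\\
&\leq C\sup_{0<u\leq\varepsilon}u(1+|\log u|)^2+C\tau(1+\log n)^2 .
\end{align*}
Hence $\lim_{\varepsilon\to0}\limsup_n\omega_n(\varepsilon)=0$. Considering the cases $V_y\leq L_y$ and $V_y>L_y$ in \eqref{GLV}, we get
$$
Q_y^2\leq8\gamma L_yQ_y+(8\gamma V_y)^{3/2}Q_y^{1/2}.
$$
By the Cauchy--Schwarz inequality, $\e Q_y^2\chi\leq C\omega_n(\varepsilon)+C\omega_n(\varepsilon)^{1/2}$. This proves \eqref{rare}. $\square$

\section{Proof of Theorem \ref{th3}}

Step 1. We build a law from a finite or infinite sequence of triples $(n_s,\kappa_s,\varepsilon_s)$ satisfying
\begin{equation}\label{triples}
\kappa_s\geq k_0,\qquad\varepsilon_sn_s\geq2\kappa_s,\qquad\sum_s\varepsilon_s\leq1/4 .
\end{equation}
Let $\Gamma$ be the standard Gaussian measure on $\R^d$ and $\upsilon$ the uniform law on $M$. For each $s$ take $\lfloor\varepsilon_sn_s/(2\kappa_s)\rfloor$ translates of the block of Lemma \ref{block} with $k=\kappa_s$. Place them so far away that all windows, for all $s$, are disjoint, and that the union $W_s$ of the windows of stage $s$ satisfies $\Gamma(W_s)\leq1/(8n_s)$. Let $\mu_s$ be the sum of the measures of these blocks divided by $n_s$. Its mass is at most $\varepsilon_s$. With $\mu_s'$ denoting its marginal on $\R^d$, define the law of $(X,Y)$ as
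$$
\sum_s\Big(\mu_s+\frac1{2n_s}\,\mu_s'\otimes\upsilon\Big)+\pi_0\,\Gamma\otimes\upsilon ,
$$
where $\pi_0\in[1/2,1]$ makes the total mass one.

Each $f(\cdot,y)$ is a combination of the Gaussian density and translates of $b$, with nonnegative coefficients of sum at most one. It is therefore bounded and Lipschitz, and it is strictly positive. Let $O:=\R^d\setminus\bigcup_sW_s$, and let $S_s$ be the union of the cores of stage $s$. By construction,
\begin{equation}\label{prop}
\begin{gathered}
\p(X\in W_s)\leq2\varepsilon_s,\qquad\p(X\in O)\geq1/2,\qquad\p(X\in S_s)\geq\varepsilon_s/8,\\
f(y|x)\geq1/(3mn_s)\ \mbox{ on }W_s,\qquad f(y|x)=1/m\ \mbox{ on }O .
\end{gathered}
\end{equation}

Take $n=n_s$ and $k=\kappa_s$. For any block of stage $s$, the remainder $P'$ of the law satisfies $nP'(W\times M)\leq k/n+1/8\leq1/4$. By Lemma \ref{block} and translation invariance, $u(x):=\e(Q|X_1=x)\geq(\log k)/100$ on $S_s$. On the other hand, \eqref{GLV} and \eqref{prop} give $\e(Q|X_1\in O)\leq C$. By Jensen's inequality,
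$$
\var u(X_1)=\tfrac12\,\e(u(X_1)-u(X_2))^2\geq\p(X\in S_s)\p(X\in O)\Big(\frac{\log k}{100}-C\Big)_+^2 .
$$
Since $\|h_1-A\|_2\leq C$, formula \eqref{D} and Lemma \ref{mart} yield
\begin{equation}\label{low}
\big(n_s\,\var\widehat H_{n_s,\kappa_s}\big)^{1/2}\geq\frac{\sqrt{\varepsilon_s}\,\log\kappa_s}{400}-C .
\end{equation}
The single triple $(n,k,1/4)$ gives the lower bound in (a). The upper bound follows from \eqref{Dbound} and Lemma \ref{mart}.

Step 2. We turn to (b), where constants may also depend on $\alpha_1$. Put $\kappa_s:=k_{n_s}$ and $\varepsilon_s:=4^s/\log^2n_s$. Let $n_s$ increase so fast that \eqref{triples} holds, $\varepsilon_{s+1}\leq\varepsilon_s/2$, and
$$
\varphi(\log(3mn_s))+\int_{\{b>0\}}\varphi(\log n_s+|\log b(x)|)\,b(x)\,dx\leq8^{-s}\log^2n_s .
$$
This is possible because $k_n\leq n^{\alpha_2}$, $\varphi(t)=o(t^2)$ and $\int b\log^2b\,dx<\infty$. By \eqref{prop},
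$$
\e\varphi(|\log f(y|X)|)\leq\varphi(\log m)+\sum_s2\cdot2^{-s}<\infty .
$$
As $f_X$ is bounded, for the other moment in \eqref{phi} it suffices to integrate over $\{f_X<1\}$. We do this separately for each component of the law of $X$. The Gaussian component gives a finite integral, since $f_X$ is at least half the Gaussian density. For a component $b(x-x_E)$ of stage $s$ we use $f_X(x)\geq b(x-x_E)/n_s$. The total contribution of stage $s$ is then at most $2\varepsilon_s8^{-s}\log^2n_s=2\cdot2^{-s}$. This proves \eqref{phi}. By \eqref{low}, for $n=n_s$, $k=\kappa_s$ and large $s$,
\begin{equation}\label{blow}
n\,\var\ent=n^{-1}\var T\geq c\,4^s .
\end{equation}

Step 3. To exclude tightness we bound the fourth moment. Keep $n=n_s$, $k=\kappa_s$ and set $L(x):=\max_y\min\{|\log f(y|x)|,\log n\}$. By \eqref{prop},
$$
\e L(X)^2\leq\log^2m+\sum_{t\leq s}2\varepsilon_t\log^2(3mn_t)+\log^2n_s\sum_{t>s}2\varepsilon_t\leq C4^s .
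$$
By \eqref{D} and Lemma \ref{tails}, $|D_i|\leq CL(X_i)+\Theta_i$ with $\|\Theta_i\|_4\leq C$. Consequently $|\zeta_i|\leq CL(X_i)+C\e L(X)+\Theta_i'$ with $\|\Theta_i'\|_4\leq C$. Burkholder's inequality \cite{Burk} states that $\|\sum_i\zeta_i\|_4^2\leq C\|\sum_i\zeta_i^2\|_2$. Since the $L(X_i)$ are independent and bounded by $\log n$,
$$
\|T-\e T\|_4^2\leq C\big(n\,\e L(X)^2+\sqrt n\log^2n+n\big)\leq Cn4^s .
$$
Let $T'$ be an independent copy of $T$ and $\Xi:=(T-T')^2/n$. We have $\e\Xi^2\leq C16^s$, and $\e\Xi\geq c4^s$ by \eqref{blow}. The Paley--Zygmund inequality gives $\p(\Xi\geq\e\Xi/2)\geq(\e\Xi)^2/(4\e\Xi^2)\geq c$. Thus $(T-T')/\sqrt n$ is not tight. It would be tight if $\sqrt n(\widehat H_{n,k_n}-a_n)$ were. $\square$

\section{Proof of Theorem \ref{th4}}

Consistency follows from \eqref{cons}. A superscript $(l)$ will mean that $k$ is replaced by $l$, and a bar will denote the average over $l=k,\ldots,2k-1$. Lemma \ref{mart} holds, with the same proof, for $\overline T=n\overline H_{n,k}$ and $\overline D_1=\overline h_1-\overline A+\overline Q$. All the sets $R^{(l)}$ lie in $R^*:=R^{(2k)}$, and $\sharp R^*\leq2\gamma k$.

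Step 1. For $i\in R^{(l)}$ we have $g(\eta_i^{(l)})\leq2/(\xi_{n,l,i}+1)$. Also $\xi_{n,l+1,i}=\xi_{n,l,i}+\ind\{Y_{i(l+1)}=Y_i\}$, whence
$$
\sum_{l=k}^{2k-1}\frac{\ind\{Y_{i(l+1)}=Y_i\}}{\xi_{n,l,i}+1}\leq\sum_{j=\xi_i+1}^{2k}\frac1j\leq2+h_i .
$$
Put $\Pi_y:=k^{-1}\sharp\{i\in R^*:Y_i=y\}\leq2\gamma$. By H\"older's inequality,
$$
\overline Q_y\leq\frac2k\sum_{i\in R^*}\ind\{Y_i=y\}(2+h_i)\leq2\,\Pi_y^{3/4}\Big(\frac1k\sum_{i\in R^*}(2+h_i)^4\Big)^{1/4}.
$$
By \eqref{exch} with $2k$ in place of $k$, the expression in the last brackets has expectation $2\e(2+h_1)^4\leq C$. So for any indicator $\chi$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{Qbar}
\e\,\overline Q_y^{\,2}\chi\leq C(\e\,\Pi_y\chi)^{1/2}.
\end{equation}
Taking $\chi=1$ we obtain $\|\overline D_1\|_2\leq C$, and hence $\var\overline H_{n,k}\leq C/n$.

Step 2. Let $k_n$ be admissible. Every sequence $l_n\in[k_n,2k_n]$ is admissible too. Thus \eqref{red} holds uniformly in $l$, and therefore for the averages. It remains to check \eqref{rare} for $\overline Q_y$ and $\overline K_y$. Let $\chi:=\ind\{p_y\leq\varepsilon\}$. Note that $\overline K_y\leq\gamma$ and $\overline K_y\leq\frac2k\sum_{i\in R^*}F^{(2k)}_{i,y}$. Applying \eqref{stone} with $2k$, we get
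$$
\e\,\Pi_y\chi=\frac1k\,\e\sum_{i\in R^*}f(y|X_i)\chi\leq2\gamma\varepsilon+o(1),\qquad
\e\,\overline K_y^{\,2}\chi\leq4\gamma^2\varepsilon+o(1).
$$
Together with \eqref{Qbar}, this completes the proof. $\square$

\section*{Appendix}

{\it Proof of Lemma \ref{geom}}.
Almost surely the $U_i$ are distinct, and so are the values $\varrho(i,j)$ for different unordered pairs. Partition $\R^d\setminus\{0\}$ into finitely many cones, say $\gamma-2$, so that two vectors of one cone form an angle less than $\pi/3$. Fix $j$ and divide the other indices $i$ into $\gamma$ classes: by the cone containing $X_i-X_j$ if $X_i\neq X_j$, and by the sign of $U_i-U_j$ otherwise. If $v,v'$ lie in one cone and $\|v'\|\leq\|v\|$, then $\|v-v'\|<\|v\|$. The same holds for nonzero numbers of one sign. So if $i,i'$ are in one class and $\varrho(i',j)<\varrho(i,j)$, then $\varrho(i,i')<\varrho(i,j)$. In particular, for such $i,i'$,
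\begin{equation}\label{cone}
j\in N_k(i)\quad\Longrightarrow\quad i'\in N_k(i).
\end{equation}

(a) Take $j=1$ and order each class by $\varrho(\cdot,1)$. By \eqref{cone} a class contains at most $k$ elements of $R$, and the $r$-th of those having label $y$ satisfies $\eta_i\geq r-1$. It remains to note that $\sum_{r=1}^kg(r-1)=\log(k+1)$.

(b) Select indices one at a time until $I$ is covered. At each stage take, among the elements of $I$ not yet covered, one with the largest $\varrho(i,i(k))$. If $i$ is selected before $i'$, then $\varrho(i,i')>\varrho(i,i(k))\geq\varrho(i',i'(k))$. Thus $i'\notin N_k(i)$ and $i\notin N_k(i')$. By \eqref{cone}, each class relative to $j$ contains at most one selected $i$ with $j\in N_k(i)$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{tails}}.
Let $I_y:=\{i\leq n:Y_i=y\}$. For $i\in I_y$, the set $\{i\}\cup N_k(i)$ contains $\xi_i+1$ elements of $I_y$. So for $I\subset I_y$ Lemma \ref{geom}(b) gives
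\begin{equation}\label{cover}
\sharp I\leq\sum_{i\in I'}(\xi_i+1).
\end{equation}
For $I=\{i\in I_y:\xi_i+1\leq\lambda k\}$ the right side is at most $\lambda\sum_{i\in I'}\sharp N_k(i)\leq\lambda\gamma n$. Summing over $y$ and taking expectations, we get the first bound in \eqref{tail}.

The second bound is a discrete dual form of the classical $L\log L$ estimate for the Hardy--Littlewood maximal function. For $j\in I_y$ put
$A_j:=\sum_{i\in I_y:\,j\in N_k(i)}1/\xi_i$,
so that $A\leq A_1$. Suppose that $S:=\{j\in I_y:A_j>t\}$ is nonempty. For $i\in I_y$ let $\theta_i:=\sharp(S\cap N_k(i))/\xi_i\in[0,1]$, with $0/0:=0$. Applying \eqref{cover} to $I=\{i\in I_y:\theta_i>\lambda\}$, we find
$$
\sharp I\leq2\sum_{i\in I'}\xi_i\leq\frac2\lambda\sum_{i\in I'}\sharp(S\cap N_k(i))\leq\frac{2\gamma\,\sharp S}\lambda .
$$
Hence, splitting the integral below at $\lambda=\sharp S/\sharp I_y$,
$$
t\,\sharp S\leq\sum_{j\in S}A_j=\sum_{i\in I_y}\theta_i
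\leq\int_0^1\min\Big\{\sharp I_y,\frac{2\gamma\,\sharp S}\lambda\Big\}d\lambda
\leq\sharp S\Big(1+2\gamma\log\frac{\sharp I_y}{\sharp S}\Big).
$$
Thus $\sharp S\leq e^{-(t-1)/(2\gamma)}\sharp I_y$. Summing over $y$ and taking expectations proves the second bound in \eqref{tail}.

It follows that $\e e^{A/(4\gamma)}\leq2e^{1/(4\gamma)}\leq3$. Since $G_y$ does not involve $Y_1$,
$$
\e\,p_ye^{G_y/(4\gamma)}=\e\,\ind\{Y_1=y\}e^{A/(4\gamma)}\leq3 .
$$
Set $V_y:=\log\max\{1,p_ye^{G_y/(4\gamma)}\}$. Then $\e e^{V_y}\leq4$ and $G_y\leq4\gamma(|\log p_y|+V_y)$. Combined with Lemma \ref{geom}(a), this gives \eqref{GLV}. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{local}}.
We start with Stone's argument \cite{Stone}. Since $X_1$ a.s.\ lies in the support of its law and $k/n\to0$, the law of large numbers gives $\|X_{1(k)}-X_1\|\to0$ in probability. Given $\varepsilon>0$, choose a bounded uniformly continuous $v$ such that $u:=|f(y|\cdot)-v|$ satisfies $\e u(X)\leq\varepsilon$. By \eqref{exch}, $k^{-1}\e\sum_{j\in N_k(1)}u(X_j)=\e Ku(X_1)\leq\gamma\varepsilon$. Therefore
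$$
e_n:=\frac1k\,\e\sum_{j\in N_k(1)}|f(y|X_j)-p_y|\leq(\gamma+1)\varepsilon+o(1),
$$
and so $e_n\to0$. Given $\mathcal X$, the variance of $F_{1,y}$ is at most $1/k$. Hence $\e|F_{1,y}-p_y|\leq e_n+k^{-1/2}\to0$. By the triangle inequality and \eqref{exch}, the left side of \eqref{stone} is at most $2e_n+\e|F_{1,y}-p_y|$, which proves \eqref{stone}. Further, $p_{Y_1}>0$ a.s., so $h_1=-\log(F_{1,Y_1}+1/k)\to\ell_1$ in probability. By Lemma \ref{tails} the convergence holds in each $L^q$.

To prove \eqref{cancel}, let either $\chi_i=1$ for all $i$, or $\chi_i=\ind\{Y_{i(k+1)}=y\}$ for all $i$. Then $p_y(G_y-K)$, respectively $p_y(Q_y-K_y)$, equals $\Sigma_1+\Sigma_2+\Sigma_3$, where
$$
\Sigma_1:=\frac1k\sum_{i\in R}(f(y|X_i)-p_y)\chi_i,\qquad
\Sigma_2:=\frac1k\sum_{i\in R}(\ind\{Y_i=y\}-f(y|X_i))\chi_i,
$$
$$
\Sigma_3:=\sum_{i\in R}\Big(p_yg(\eta_i)-\frac1k\Big)\ind\{Y_i=y\}\chi_i .
$$
By \eqref{stone}, $\e|\Sigma_1|\to0$. In $\Sigma_2$, the product of the terms with indices $i$ and $j$ has conditional mean zero given $\mathcal X$ unless $i\in\{j,j(k+1)\}$. Indeed, in all other cases $Y_i$ enters only one factor of the product, and this factor is centered. Hence $\e\Sigma_2^2\leq2\gamma/k$.

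For $\Sigma_3$ fix $\varepsilon>0$. If $Y_i=y$, then $kF_{i,y}=\xi_i\in\{\eta_i,\eta_i+1\}$, so $|1/g(\eta_i)-kF_{i,y}|\leq2$. If in addition $\eta_i+1>\varepsilon k$, then
$$
\Big|p_yg(\eta_i)-\frac1k\Big|\leq\frac1{\varepsilon k}\Big(|p_y-F_{i,y}|+\frac2k\Big).
$$
By \eqref{stone}, these terms contribute $o(1)$ to $\e|\Sigma_3|$. For the terms with $\eta_i+1\leq\varepsilon k$ we bound the absolute value by $p_yg(\eta_i)+1/k$. Under the expectation $p_y$ can be replaced by $\ind\{Y_1=y\}$, as the other factors do not involve $Y_1$. On $\{Y_i=Y_1\}$ we have $g(\eta_i)\leq1/\xi_i$. So these terms contribute at most
$$
\e\sum_{i\in R}\Big(\frac{\ind\{Y_i=Y_1\}}{\xi_i}+\frac1k\Big)\ind\{\xi_i\leq\varepsilon k\}
\leq2\,\p(\xi_1\leq\varepsilon k)\leq2m\gamma\Big(\varepsilon+\frac1k\Big),
$$
by \eqref{exch} and \eqref{tail}, again with $0/0:=0$. Since $\varepsilon$ is arbitrary, $\e|\Sigma_3|\to0$. $\square$

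\vskip0.2cm
{\it Proof of Lemma \ref{mart}}.
This is the usual martingale proof of the Efron--Stein and projection inequalities. As $T^{(i)}$ does not involve $Z_i$, we have $\e(T^{(i)}|\mathcal F_i)=\e(T^{(i)}|\mathcal F_{i-1})$. So $\zeta_i=\e(T|\mathcal F_i)-\e(T|\mathcal F_{i-1})$ and $\var T=\sum_i\e\zeta_i^2$. Now $\e\zeta_i^2\leq\e D_i^2$, while $\e\zeta_i^2\geq\e(\e(\zeta_i|X_i))^2=\var\e(D_i|X_i)$. By symmetry these bounds do not depend on $i$. The upper bound applies equally to $T-\sum_j\ell_j$, with $D_i-\ell_i$ in place of $D_i$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{block}}.
Put $a:=k^{2/3}$ and $J:=\lfloor\frac16\log_2k\rfloor$. On the first coordinate axis mark the points
$$
u_j:=-20(J+1-j),\ \ 1\leq j\leq J+1;\qquad v_1:=20,\quad v_{j+1}:=2v_j-u_j+10,\ \ 1\leq j\leq J .
$$
Let $E_j$ be the unit ball centered at $u_j$, with label $1$, and $E_j'$ the unit ball centered at $v_j$, with label $2$. The core is $E_{J+1}$. The weights are
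$$
\pi(E_j')=2^ja\ \ (j\leq J+1),\quad\pi(E_j)=2^{j+1}a\ \ (j\leq J),\quad\pi(E_{J+1})=k-a-\sum_{l=1}^{J+1}2^la .
$$
Since $\sum_{l\leq J+1}2^la\leq4k^{5/6}$, for large $k$ all weights lie in $[1,k]$ and satisfy the stated bounds. For $j\leq J$ let $\mathcal E_j:=\{E_j,\ldots,E_{J+1},E_1',\ldots,E_j'\}$. The weights are chosen so that
\begin{equation}\label{balance}
\sum_{E\in\mathcal E_j}\pi(E)=k-a .
\end{equation}
Put $t_j:=v_j-u_j$ and consider the distances from any point of $E_j'$, $j\leq J$. To points of the balls of $\mathcal E_j$ they are at most $t_j+2$. To points of $E_{j+1}'$ they lie in $[t_j+8,t_j+12]$. To points of the remaining balls they are at least $t_j+18$. Choose the window $W$ so large that it also contains $B(z,t_j+12)$ for all $z\in E_j'$, $j\leq J$.

Fix $X_1=x$ in the core. Generate each of the other observations by first choosing a component of the law: the ball $E$ with probability $\pi(E)/n$, or the remainder $P'$. Let $\nu(E)$ count the choices of $E$. It is binomial with parameters $n-1$ and $\pi(E)/n$, so
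$$
\e\sum_E|\nu(E)-\pi(E)|\leq(2J+2)(\sqrt k+1)\leq a/8
$$
for large $k$. By Markov's inequality, with probability at least $1/2$ no observation from $P'$ falls in $W$ and
\begin{equation}\label{counts}
\sum_E|\nu(E)-\pi(E)|\leq a/2 .
\end{equation}

Assume this event, and let $X_i\in E_j'$, $j\leq J$. By \eqref{balance} and \eqref{counts}, the balls of $\mathcal E_j$ hold fewer than $k$ sample points other than $X_i$. One of them is $X_1$, so $i\in R$. Together with $E_{j+1}'$ these balls hold at least $k-a+4a-a/2\geq k+1$ such points. Hence $X_{i(k+1)}\in E_{j+1}'$ and $Y_{i(k+1)}=Y_i=2$. Moreover,
$$
\eta_i+2\leq\sum_{l\leq j+1}\nu(E_l')\leq2^{j+2}a,\qquad\nu(E_j')\geq2^{j-1}a .
$$
As $g(\eta_i)\geq1/(\eta_i+2)$, the points of $E_j'$ contribute at least $1/8$ to $Q$ for each $j\leq J$. Therefore $\e(Q|X_1=x)\geq J/16$, which is at least $(\log k)/100$ for large $k$. $\square$

\vskip0.2cm
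{\it Proof of Corollary \ref{cor1}}.
(a) To verify (II), we show that a $C_0$-constricted function $u=f(\cdot,y)$ has a H\"older version. Let $u_r(x)$ be its average over $B(x,r)$. On a set $S$ of full Lebesgue measure, $|u-u_r|\leq C_0r$ for all $r<R_0$. Taking $r=R_0/2$ and using $\int u\,dx\leq1$, we see that $u$ is bounded on $S$. Estimating the volume of the symmetric difference of two balls, we get $|u_r(x)-u_r(x')|\leq C_1\|x-x'\|/r$, where $C_1$ depends on $d,C_0,R_0$. The choice $r=\|x-x'\|^{1/2}$ gives
$$
|u(x)-u(x')|\leq(2C_0+C_1)\|x-x'\|^{1/2},\qquad x,x'\in S,\ \ \|x-x'\|<R_0^2 .
$$
For larger distances a bound of the same form follows from boundedness. As $S$ is dense, $u$ extends from $S$ to a H\"older function on $\R^d$.

In cases (b) and (c) condition (I) holds. In (b),
$|\log f(y|x)|\leq\log m+\max_{y'}|\log f(x,y')-\log f(x,y)|=O(1+\|x\|^2)$.
In (c), $|\log f(y|x)|\leq\log2+|(w,x)+w_0|$. $\square$

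\end{document}
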